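# Late feedback: optimal maximal independent set selection when beeping nodes adapt with a delay

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the synchronous beeping scheme of Afek et al. for maximal independent set selection, a node that beeps while its neighbours are silent joins the set, and those neighbours withdraw at once. Scott, Jeavons and Xu showed that this scheme needs $\Omega(\log^2 n)$ steps with preset beeping probabilities, but only $O(\log n)$ steps when each node adapts to what it has just heard. We ask how quickly this adaptation has to happen. Suppose that joining and withdrawal remain immediate, but that what a node hears can influence its beeping only $D$ steps later, where $D$ is known. We prove that the optimal expected running time on the worst $n$-node network is then
$$\Theta\big(\log n\cdot\min\{\sqrt D,\ \log n\}\big)$$
for every $D\ge1$. Thus any unbounded delay rules out logarithmic time, and yet feedback remains useful until the delay reaches order $\log^2 n$. We also show that if nodes can adapt only between $B\le\log n$ batches of steps fixed in advance, then the optimal time is $\Theta((\log^2 n)/B)$.

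## 1. INTRODUCTION

A maximal independent set (MIS) of a network is a set of pairwise non-adjacent nodes to which no further node can be added. Selecting one without central control is a basic symmetry-breaking task. The algorithms of Luby [13] and of Alon, Babai and Itai [3] solve it in $O(\log n)$ expected rounds by exchanging numerical messages.

Afek et al. [2] proposed a much more frugal scheme, modelled on the selection of sensory organ precursors in the fly. At each step some nodes beep. A node that beeps without hearing a neighbour joins the set, and it and its neighbours become inactive. With a suitable preset sequence of beeping probabilities this takes $O(\log^2 n)$ steps [1, 2].

Scott, Jeavons and Xu [15] (see also [11]) proved that no preset sequence does better on all networks. They also showed that local feedback removes the extra logarithm. If each node halves its probability after hearing a beep, and otherwise doubles it up to a fixed maximum, then the expected time is $O(\log n)$. The constant in this bound was later improved by Casteigts et al. [5], and related rules underlie the algorithms of [6, 8].

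These two results concern opposite extremes: feedback is either absent or acts at the very next step. In the biological system that inspired them, contact between membrane proteins is direct, but the feedback loop passes through gene expression and takes time. Signalling delays are known to change the outcome in models of lateral inhibition [9]. It is therefore natural to ask what happens to the running time when feedback arrives $D$ steps late.

To our knowledge this question has not been studied, and the known results leave a wide gap. One can run the rule of [15] once in every $D$ steps, or ignore feedback altogether, which gives $O(\log n\cdot\min\{D,\log n\})$. In the other direction, $\Omega(\log n)$ steps are always needed. The lower bounds without feedback [14, 15], applied to the first $D$ steps, give at best $\Omega(\min\{D,\log^2 n\})$. For $D=\log n$, these bounds do not tell us whether delayed feedback is as good as immediate feedback or is worthless. We shall see that the optimal time in this case is $\Theta(\log^{3/2}n)$.

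## 2. RESULTS

We use the scheme of [2, 15]. All nodes start at the same time and are initially *active*. In each step, every active node either beeps or stays silent, and it *hears* whether at least one neighbour beeps. A node that beeps and hears nothing *joins*. It and its neighbours are inactive from the end of that step. The process terminates when no node is active, and the nodes that joined then form an MIS.

The only freedom lies in the *rule* that tells an active node when to beep. Logarithms are to base 2, and $\Gamma(v)$ denotes the set of neighbours of $v$.

*Definition 1.* A rule has *delay* $D$ if the decision of an active node at step $t$ depends only on $t$, on its private coins, and on what it heard in steps $1,\dots,t-D$.

The rule of [15] has delay 1, and a preset sequence of probabilities has delay $D$ for every $D$. Note that only adaptation is delayed. Joining and becoming inactive are not.

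THEOREM 1. *Among rules with delay $D$, the least possible worst-case expected running time on graphs with $n$ nodes is*
$$\Theta\big(\log n\cdot\min\{\sqrt D,\log n\}\big),$$
*with constants independent of $D$. The upper bound is attained by a rule for anonymous nodes that know $D$ and nothing about the graph.*

The square root has a simple informal explanation. Suppose that the nodes of a clique suddenly become unsure of its size by a factor of $2^m$. They must share the next $D$ steps among $m$ scales of probability, so with probability $e^{-O(D/m)}$ nobody joins. Building one such surprise into a graph multiplies its size by $2^{O(m)}$. A graph with $n$ nodes therefore has room for about $(\log n)/(m+D/m)$ successive surprises, together with enough disjoint copies to ensure that some copy is unlucky every time. Each surprise costs $D$ steps, and the best choice is $m=\sqrt D$.

Section 3 proves this lower bound. It remains valid if the nodes have identifiers, shared coins and a second beeping channel, and pool all their observations after every $D$ steps. The proof uses a form of the argument of Alon, Bar-Noy, Linial and Peleg [4], on which Newport [14] based lower bounds for symmetry breaking without feedback. Chains of layers with hidden random sizes were used by Kushilevitz and Mansour [12] for radio broadcast. Here the layers are nested, so that choosing a vertex from one layer is what uncovers the next.

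Section 4 gives the matching algorithm. It runs preset sweeps for many ranges of probabilities at the same time, and uses feedback only to keep different ranges from interfering. The analysis of a single sweep uses the "good vertex" argument of [3, 13]. Marking in advance the nodes that may beep during a phase is an idea also found in Ghaffari's sparsification of the feedback rule [7].

Section 5 deduces the optimal trade-off between the running time and the number of occasions on which nodes can adapt.

## 3. LOWER BOUND FOR DELAYED FEEDBACK

Suppose that time is divided in advance into non-empty *batches* of consecutive steps. In a *batched rule*, a node may use whatever it heard in earlier batches. A rule with delay $D$ is a batched rule for batches of length $D$.

We prove the lower bound for a still larger class, which we call *assisted* rules.

- The nodes have identifiers, know $n$, and share their coins.
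- In each step every node, active or not, may send a signal on a second channel. It is heard in the same way as a beep, but has no effect on who joins.
- After each batch, the *record* of everything sent, everything heard and every change of status in the network is given to all nodes.

Within a batch, the actions of a node may depend on its identifier, the step, the coins, the earlier records, and whether and when it has joined or become inactive.

THEOREM 2. *There is a constant $c>0$ with the following property. Let $h,D\ge1$ be integers with $h\lceil\sqrt D\rceil\le c\log n$. For every assisted rule whose batches have length at most $D$, there is a graph with $n$ nodes on which, with probability $1-o(1)$, some node is still active after $h$ batches.*

We need the following version of the argument of [4], and include a proof for completeness.

LEMMA 3. *Let $S_1,\dots,S_t$ be subsets of a finite set $Z$, where $t\le m^2$, and let $0<\rho\le1$. There is a $j\in\{1,\dots,m\}$ such that, if $Y$ contains each element of $Z$ independently with probability $\rho2^{-j}$, then*
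$$\mathbb P\big[\,|Y\cap S_i|\ne1\text{ for every }i\,\big]\ge e^{-36m}.$$

PROOF. Order the sets greedily, so that $S_i$ has the fewest elements outside $S_1\cup\dots\cup S_{i-1}$ among the sets not yet chosen. Call this number of elements $\alpha_i$, and put $\beta_i=\max_{l\le i}\alpha_l$.

Fix $p=\rho2^{-j}\le1/2$. The indices with $p\beta_i<8$ form an initial segment $1,\dots,k$. Let $U=S_1\cup\dots\cup S_k$. Then
$$\mathbb P[Y\cap U=\emptyset]\ge e^{-2p|U|}\ge\exp\Big(-\sum_{i\le k}2p\beta_i\Big).$$

If $i>k$, then $\beta_i=\alpha_l$ for some $l$ with $k<l\le i$. As $S_i$ was available at the $l$th choice, we have $|S_i\setminus U|\ge\beta_i$. By Chernoff's inequality, the probability that $Y$ has fewer than two elements in $S_i\setminus U$ is at most
$$e^{-p\beta_i/8}\le\min\{1/2,\ 8/(p\beta_i)\}.$$
So it has at least two with probability at least $\exp(-16/(p\beta_i))$.

These last events are increasing, so they are positively correlated by Harris's inequality [10]. They are also jointly independent of $Y\cap U$. The required probability is therefore at least $\exp(-\sum_i\varphi(p\beta_i))$, where $\varphi(x)=2x$ for $x<8$ and $\varphi(x)=16/x$ for $x\ge8$.

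Summing two geometric series gives $\sum_j\varphi(2^{-j}x)\le32+4$ for every $x\ge0$. Hence some $j\le m$ has $\sum_i\varphi(\rho2^{-j}\beta_i)\le36t/m\le36m$. □

PROOF OF THEOREM 2. We fix the coins and show that the rule fails with probability $1-o(1)$ on a random graph. The theorem then follows by averaging.

Put $m=\lceil\sqrt D\rceil$, $K=32D^2$ and $N=\lfloor\sqrt n\rfloor$. The graph is the disjoint union of $N$ independent random *blocks* of $N$ vertices each, together with $n-N^2$ isolated vertices.

To form a block $G$, choose $j_1,\dots,j_{2h}$ independently and uniformly from $\{1,\dots,m\}$. Each vertex then independently generates a word over an alphabet of $K$ letters. It starts with one uniform letter. When it has $s\le2h$ letters, it appends another uniform letter with probability $2^{-j_s}/K$, and otherwise stops. *Two vertices are adjacent unless the word of one is a proper prefix of the word of the other.*

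Let $X_s$ be the set of vertices with at least $s$ letters. Let $G_s$ be obtained from $G$ by making $X_s$ a clique, so that $G_{2h+1}=G$. Let $\mathcal F_s$ consist of the numbers $j_1,\dots,j_{s-1}$, the sets $X_1,\dots,X_s$, and all letters in positions $1,\dots,s-1$. Note that $\mathcal F_s$ determines $G_s$.

We reveal the blocks gradually, and call some of them *live*. Initially all are live. A block that is live after $b$ batches will satisfy three conditions:

- only $\mathcal F_{2b+1}$ has been revealed;
- its record so far is the same for every way of completing the revealed information;
- no vertex of $X_{2b+1}$ has joined.

When a block ceases to be live we reveal it completely. Thus, at the start of each batch, the revealed information determines the status of every node and its instructions for that batch.

Consider a block that is live after $b<h$ batches. For $s\ge2b+1$, let *run $s$* be the result of executing the next batch on $G_s$, with these statuses and instructions. The true execution is run $2h+1$.

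For each step of run $s$ and each of the two channels, select the two senders in $X_s$ with the smallest identifiers, or the only one if there is just one. The selected vertices are the *witnesses* at level $s$. There are at most $4D$ of them, and they are determined by $\mathcal F_s$.

For $s\le2h$, call level $s$ *clean* if all its witnesses have words of length exactly $s$, with distinct last letters. This event is determined by $\mathcal F_{s+1}$. Given $\mathcal F_s$ and $j_s$, its probability is at least
$$1-\frac{4D}{2K}-\binom{4D}{2}\frac1K\ \ge\ \frac12.\tag{1}$$

CLAIM 1. *Suppose that level $s$ is clean. Let $t$ be the first step of run $s$ at which a vertex of $X_s$ joins, or the last step of the batch if there is none. In each step up to and including $t$, the same vertices send and the same vertices join in all runs $s'\ge s$. Moreover, what is heard in these steps is the same in all runs $s'>s$.*

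We use induction on the step. If the statuses have agreed so far, then the senders agree. Edges with an end outside $X_s$ are the same in all the graphs concerned, so we need only consider what the vertices of $X_s$ hear from $X_s$.

Suppose that a channel has at least two senders in $X_s$. Its two witnesses are adjacent, and no word extends both of their words. So every vertex of $X_s$ hears this channel in every run.

Suppose instead that it has exactly one sender in $X_s$. This sender hears nothing from $X_s$ on that channel in any run. As its word has length $s$, it has the same neighbours in every $G_{s'}$ with $s'>s$.

It follows that the same vertices join in all runs $s'\ge s$, and that the same things are heard in all runs $s'>s$. Before step $t$, the vertices that join lie outside $X_s$, so the statuses continue to agree. This proves the claim.

From now on let $s=2b+1$.

CLAIM 2. *With conditional probability at least $e^{-36m}/(2m)$, no vertex of $X_{s+1}$ joins in run $s+1$.*

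If no vertex of $X_s$ joins in run $s$, this follows from (1) and Claim 1. Otherwise, let $z$ be the first to do so, at step $t$. It is the only vertex of the clique $X_s$ to beep at that step, so it is a witness.

Let $Z$ consist of the vertices of $X_s$ that are not witnesses, have the same first $s-1$ letters as $z$, and are active at the start of step $t$ of run $s$. For each later step $\tau$ of the batch, let $S_\tau$ be the set of vertices of $Z$ that are instructed to beep at step $\tau$ if still active. All these sets are determined by $\mathcal F_s$. Let $j$ be the value given for them by Lemma 3, with $\rho=K^{-2}$.

With probability at least $1/(2m)$, we have $j_s=j$ and level $s$ is clean. Condition on this and on the words of the witnesses. Let $Y$ be the set of vertices of $Z$ whose words properly extend the word of $z$. Each vertex of $Z$ lies in $Y$ independently with probability $2^{-j}/K^2$. So with probability at least $e^{-36m}$ we have $|Y\cap S_\tau|\ne1$ for every $\tau$.

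Suppose that this happens, and consider run $s+1$. By Claim 1, no vertex of $X_{s+1}$ joins up to step $t$, and $z$ joins at step $t$. After that, every active vertex of $X_s$ lies in $Y$. The vertices of $Y$ have the same neighbours outside $X_s$, so until one of them joins they are either all active or all inactive. The set of vertices of $X_{s+1}$ that beep at step $\tau$ is thus either $Y\cap S_\tau$ or empty. It is never a single vertex, and $X_{s+1}$ is a clique of $G_{s+1}$, so none of them joins. This proves the claim.

We keep the block live if the event in Claim 2 occurs and level $s+1$ is clean. This is decided by $\mathcal F_{s+2}$. The first event is determined by $\mathcal F_{s+1}$, so by (1) the block stays live with probability at least
$$q=e^{-36m}/(4m).$$
In that case, Claim 1 at level $s+1$ shows that the true execution has the same record as run $s+2$, and that no vertex of $X_{s+1}$ joins. So the three conditions are maintained.

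The unrevealed parts of different blocks are independent. Hence the number of live blocks after $h$ batches stochastically dominates a binomial variable with parameters $N$ and $q^h$.

Whatever the values of $j_1,\dots,j_{2h}$, a vertex receives any given word of length $2h+1$ with probability at least $\pi=K^{-1}(2^{-m}K^{-2})^{2h}$. There are at most $1/\pi$ such words. Since $\log K=O(m)$ and $hm\le c\log n$, we have $q^h,\pi\ge n^{-1/8}$ if $c$ is small enough. Except with probability
$$(1+Nn^{1/8})\exp(-Nn^{-1/8})=o(1),$$
some block is live after $h$ batches and contains every word of length $2h+1$.

The vertices of this block that have joined are pairwise non-adjacent, so their words form a chain under the prefix order. These words all have length at most $2h$. A vertex whose word has length $2h+1$ and extends them all is still active. □

COROLLARY 4. *Every rule with delay $D$ has expected running time $\Omega(\log n\cdot\min\{\sqrt D,\log n\})$ on some graph with $n$ nodes.*

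PROOF. If $\lceil\sqrt D\rceil\le c\log n$, apply Theorem 2 with batches of length $D$ and $h=\lfloor c\log n/\lceil\sqrt D\rceil\rfloor$. Then $hD\ge(c/4)\sqrt D\log n$. Otherwise the rule also has delay $\lfloor c\log n\rfloor^2$, and the first case applies to that delay. □

## 4. UPPER BOUND FOR DELAYED FEEDBACK

We now return to the unassisted rules of Definition 1.

THEOREM 5. *There is a constant $C$ such that, for every $D\ge1$, some rule with delay $D$ has the following property. On any graph with $n\ge2$ nodes, and for any $\ell\ge\log n$, it terminates within $C\ell\min\{\sqrt D,\ell\}$ steps with probability at least $1-2^{-\ell}$.*

The plan is as follows. A preset sweep deals efficiently with the vertices whose degrees lie in a narrow range. Procedures for several ranges can be run together once the nodes have announced which range they will use, and this is the only place where feedback is needed. It leaves gaps between the ranges, so we repeat it with the gaps in different positions. Each announcement costs $D$ steps, so we combine only a few ranges at a time, and build up wide ranges recursively. The main task is to lose only a constant factor over the whole recursion.

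We begin with some notation. A *procedure* is a rule with delay $D$ that runs for a fixed number of steps, called its *length*, and uses nothing heard before it starts. Each node tosses fresh coins at the start, and these determine whether it is *marked*. We require that an unmarked node never beeps, and that a marked node which hears nothing beeps at some step. The *density* of the procedure is the probability that a node is marked.

When a procedure is run, $H$ will denote the graph of nodes that are active at its start, and $d(v)$ the degree of $v$ in $H$. We write $d'(v)$ for the number of active neighbours of $v$ at the end, with $d'(v)=0$ if $v$ is then inactive.

An *$\varepsilon$-weight* is a function with $f(0)=0$ and
$$f(d)=d^4\,2^{\psi(\log d)}\qquad(d\ge1),$$
where $\psi:\mathbb R\to\mathbb R$ is $\varepsilon$-Lipschitz. We put $\Phi_f(H)=\sum_vf(d(v))$. We always have $\varepsilon\le2$, so
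$$(e/d)^6\le f(e)/f(d)\le(e/d)^2\qquad(0\le e\le d,\ d\ge1).\tag{2}$$
In particular, $\Phi_f$ cannot increase when vertices are deleted.

*Definition 2.* A procedure has *gain $a$ on an interval $J$, with tolerance $\varepsilon$,* if for every graph $H$ and every $\varepsilon$-weight $f$,
$$\mathbb E\sum_{v:\ \log d(v)\in J}f(d'(v))\ \le\ 2^{-a}\,\Phi_f(H).$$

The following bound limits the influence of neighbours of much higher degree.

PROPOSITION 6. *For every 2-weight $f$ and every $\lambda\ge1$,*
$$\sum_{v:\ d(v)\ge1}\frac{f(d(v))}{d(v)}\,\big|\{u\in\Gamma(v):d(u)\ge\lambda d(v)\}\big|\ \le\ \frac{\Phi_f(H)}{\lambda}.$$

PROOF. By (2), each pair $(v,u)$ counted on the left contributes at most $f(d(u))/(\lambda d(u))$. Each $u$ lies in at most $d(u)$ such pairs. □

Our first procedure uses no feedback.

LEMMA 7. *Let $a\ge5$, $w\ge0$ and $x$ be integers. There is a procedure of length $2^{11}a(w+6a+1)$ and density at most $2^{16a-x}$ that has gain $a$ on $[x,x+w]$, with tolerance 1.*

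PROOF. A *sweep* has one step for each $j=x-3a,\dots,x+w+3a$. In that step every active node beeps independently with probability $2^{-j}$, or stays silent if $j\le0$. The procedure consists of $2^{11}a$ sweeps. A node is marked if its coins call for at least one beep, so the density is at most $2^{11}a\cdot2^{3a-x+1}\le2^{16a-x}$.

Given a 1-weight $f$, write $\Phi=\Phi_f(H)$. Put $I=[x-a,x+w]$, and define the 2-weight
$$g(d)=f(d)\,2^{-\operatorname{dist}(\log d,\,I)}.$$
Consider one sweep, with degrees measured at its start. Let $\Psi$ and $\Psi'$ be the values of $\Phi_g$ before and after it.

Call a vertex of degree $d\ge1$ *good* if at most $d/4$ of its neighbours have degree at least $8d$, and $\operatorname{dist}(\log d,I)\le2a$. By Proposition 6, the vertices that fail the first condition contribute at most $\Psi/2$ to $\Psi$. Those that fail the second contribute at most $2^{-2a}\Phi$.

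Let $v$ be good, of degree $d$. The sweep includes the step with $j=\lceil\log d\rceil+5$, whose probability $p$ satisfies $1/(64d)<p\le1/(32d)$. If by that step $v$ is inactive or has at most $d/2$ active neighbours, then its weight has already fallen by a factor of at least 4.

Otherwise $v$ has at least $d/4$ active neighbours $u$ of degree less than $8d$. For each such $u$, the probability that $u$ is the only node of $\Gamma(u)\cup\Gamma(v)$ to beep is at least $p(1-9dp)\ge p/2$. These events are disjoint, and each makes $v$ inactive. So $v$ becomes inactive with probability at least $dp/8\ge2^{-9}$.

In either case $v$ loses at least a $2^{-9}$ fraction of its weight in expectation. Conditioned on the state at the start of the sweep, we therefore have
$$\mathbb E\Psi'\le(1-2^{-10})\Psi+2^{-9}\,2^{-2a}\Phi.$$
Initially $\Psi\le\Phi$, so after $2^{11}a$ sweeps its expectation is at most $3\cdot2^{-2a}\Phi$.

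Finally, let $\log d(v)\in[x,x+w]$ at the start of the procedure. If $\log d'(v)\in I$, then $f(d'(v))=g(d'(v))$. If not, then $f(d'(v))\le2^{-2a}f(d(v))$ by (2). The expectation in Definition 2 is thus at most $4\cdot2^{-2a}\Phi\le2^{-a}\Phi$. □

We next fix the parameters of the recursion. Let $m$ be the least power of two with $m\ge\sqrt D$. Put $a_0=2^{11}m$, and for $k\ge0$ let
$$r_k=32^{k+1},\qquad a_{k+1}=(r_k-5)a_k,\qquad s_k=r_ka_k,\qquad w_k=(2r_k+2)s_k,\qquad R_k=2^{11}r_k.$$
We have $a_0/r_0=64m$ and $a_1/r_1=54m$, and after that this ratio grows by a factor of at least 31 each time. Together with the definitions, this gives
$$a_k/r_k\ge27\cdot2^km,\qquad 2w_k\le w_{k+1}\le2^{10}r_kw_k,\qquad a_{k+1}\le w_k.\tag{3}$$

LEMMA 8. *For every $k\ge0$ and every integer $x$, there is a procedure $P_k(x)$ of density at most $2^{s_k/2-x}$ that has gain $a_k$ on $[x,x+w_k]$, with tolerance $2^{-k}$. Its length $T_k$ does not depend on $x$, and $T_k=O(ma_k)$ with an absolute constant.*

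PROOF. For $k=0$ we use Lemma 7, noting that $s_0/2=16a_0$ and $w_0=O(m)$. Suppose that the procedures $P_k(x)$ have been constructed. We drop the subscript $k$ from $r,a,s,w,R$.

Fix $x$, and for $t=0,\dots,r-1$ let
$$Y_t=\{y\in\mathbb Z:\ y\equiv ts\pmod w,\ \ x-2w\le y\le x+w_{k+1}+w\}.$$
By (3), $|Y_t|\le2^{10}r+4\le R$. The procedure $P_{k+1}(x)$ consists of $r$ *rounds*, numbered $t=0,\dots,r-1$, as described in Table 1.

| | |
|---|---|
| 1. | Each node uses independent coins for the procedures $P_k(y-1)$, $y\in Y_t$. |
| 2. | ANNOUNCEMENTS: **for** $y\in Y_t$ in decreasing order, at intervals of $D$ steps, **do** |
| 3. | &emsp;let $V_y$ be the set of active nodes that have neither beeped nor heard a beep in this round; |
| 4. | &emsp;the nodes of $V_y$ that are marked for $P_k(y-1)$ beep once; call this set $A_y$. |
| 5. | Wait until $RD$ steps of the round have passed. |
| 6. | EXECUTION: for all $y$ simultaneously, the active nodes of $A_y$ run $P_k(y-1)$ with the coins of line 1. All other nodes are silent. |

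**Table 1: Round $t$ of the procedure $P_{k+1}(x)$.**

The announcements are $D$ steps apart, so this rule has delay $D$. Call a node marked if it is marked for some $P_k(y-1)$ in some round. An unmarked node never beeps, and a marked node that hears nothing makes an announcement. So we have defined a procedure. Its density is at most
$$4r\cdot2^{s/2+2w-x}\le2^{s+2w-x}\le2^{s_{k+1}/2-x},$$
because $s+2w=(4r+5)s\le16(r-5)s=s_{k+1}/2$.

We first analyse a single round. In Claims 3 and 4, the symbols $H$, $d$ and $d'$ refer to that round. For $y\in Y_t$, let the *ideal run* for $y$ be the execution of $P_k(y-1)$ by itself on the induced graph $H[V_y]$, with the coins of line 1. The set $V_y$ depends only on the coins for larger elements of $Y_t$. Given $V_y$, the ideal run therefore has fresh coins.

CLAIM 3. *Every node that joins in an ideal run also joins in the actual round.*

The sets $A_y$ are disjoint and there are no edges between them, because each announcement excludes the announcers and their neighbours from all later ones. An isolated vertex of $H[A_y]$ joins when it announces, and this makes no other announcer inactive. The remaining vertices of $A_y$ are still active at line 6, where they hear only one another. They therefore behave exactly as in the ideal run, in which only vertices of $A_y$ beep. This proves the claim.

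Say that $v$ is *served* if $\log d(v)\in[y,y+w-s]$ for some $y\in Y_t$.

CLAIM 4. *For every $2^{-k}$-weight $f$,*
$$\mathbb E\sum_{v\text{ served}}f(d'(v))\le(64R+5)\,2^{-a}\,\Phi_f(H).$$

A vertex $u$ lies outside $V_y$ only if it or one of its neighbours is marked for some $P_k(y'-1)$ with $y'\ge y+w$. If $0\le\log d(u)\le y+w-s+a$, a union bound gives
$$\mathbb P[u\notin V_y]\le2d(u)\cdot2\cdot2^{s/2-(y+w-1)}\le8\cdot2^{a-s/2}\le2^{-a}.\tag{4}$$
For a served vertex $v$, take the corresponding $y$ and put $b(v)=|\Gamma(v)\setminus V_y|$. We divide the served vertices into three cases.

**Case 1:** $v\notin V_y$. By (4), these vertices contribute at most $2^{-a}\Phi_f(H)$ in expectation.

**Case 2:** $v\in V_y$ and $b(v)\ge d'(v)/2$. Then (2) gives $f(d'(v))\le2b(v)f(d(v))/d(v)$. By (4),
$$\mathbb E\,b(v)\le2^{-a}d(v)+\big|\{u\in\Gamma(v):d(u)\ge2^ad(v)\}\big|.$$
Proposition 6 now shows that these vertices contribute at most $4\cdot2^{-a}\Phi_f(H)$ in expectation.

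**Case 3:** $v\in V_y$ and $b(v)<d'(v)/2$. Let $e(v)$ and $e'(v)$ be the degrees of $v$ before and after the ideal run for $y$. We have $e(v)=d(v)-b(v)>d(v)/2$, so $\log e(v)\in[y-1,y-1+w]$.

By Claim 3, a node of $V_y$ that is active after the round is also active after the ideal run. Hence $e'(v)\ge d'(v)-b(v)>d'(v)/2$, and (2) gives $f(d'(v))\le64f(e'(v))$. By the gain of $P_k(y-1)$, the expected contribution for each $y$, given $V_y$, is at most
$$64\cdot2^{-a}\Phi_f(H[V_y])\le64\cdot2^{-a}\Phi_f(H).$$
There are at most $R$ values of $y$, so adding the three cases proves the claim.

It remains to account for the vertices that fall in the gaps between the served ranges. We do this with a weight that moves along with the gaps.

Let $\sigma$ be the continuous function of period $w$ that rises linearly from $0$ to $2a$ on $[-2s,0]$, and falls linearly back to $0$ on $[0,w-2s]$. Its two slopes are $1/r$ and $-1/r^2$. Hence
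$$\sigma(z-s)\le\sigma(z)+a/r\quad\text{for all }z,\tag{5}$$
$$\sigma(z-s)=\sigma(z)-a\quad\text{if }z\in[-s,0]+w\mathbb Z.\tag{6}$$

Let $f$ be a $2^{-k-1}$-weight, and let $\Phi$ be the value of $\Phi_f$ at the start of $P_{k+1}(x)$. Put $I=[x-s,x+w_{k+1}]$, and for $t=0,\dots,r$ define
$$f_t(d)=f(d)\,2^{\sigma(\log d-ts)-\operatorname{dist}(\log d,\,I)/r}.$$
Since $2^{-k-1}+2/r\le2^{-k}$, each $f_t$ is a $2^{-k}$-weight. Let $\Psi_t$ be the value of $\Phi_{f_t}$ after $t$ rounds have been completed.

CLAIM 5. *For $0\le t<r$, we have* $\ \mathbb E\Psi_{t+1}\le2^{-a+2a/r}\,\mathbb E\Psi_t+2^{2a-2s}\Phi$.

Condition on the state at the start of round $t$. By Claim 4, applied to $f_{t+1}$, and by (5), the served vertices contribute at most $(64R+5)2^{-a+a/r}\Psi_t$ to the expectation of $\Psi_{t+1}$.

An unserved vertex of current degree $d\ge1$ contributes at most $f_{t+1}(d)$. Write $z=\log d$, and suppose first that $\operatorname{dist}(z,I)\le2rs$. Then $x-w\le z\le x+w_{k+1}+w$, so $z\in[y,y+w)$ for some $y\in Y_t$. As the vertex is unserved, $z-ts\in[-s,0]+w\mathbb Z$, and (6) gives $f_{t+1}(d)=2^{-a}f_t(d)$. Such vertices contribute at most $2^{-a}\Psi_t$ in total.

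If instead $\operatorname{dist}(z,I)>2rs$, then $f_{t+1}(d)\le2^{2a-2s}f(d)$. Such vertices contribute at most $2^{2a-2s}\Phi$.

The claim follows, because $64R+6\le2^{5k+23}\le2^{a/r}$ by (3).

We can now bound the gain. Since $\Psi_0\le2^{2a}\Phi$, applying Claim 5 to all $r$ rounds gives
$$\mathbb E\Psi_r\le\big(2^{-(r-4)a}+2\cdot2^{2a-2s}\big)\Phi.$$
Let $d$ and $d'$ again refer to the whole procedure, and suppose that $\log d(v)\in[x,x+w_{k+1}]$. If $\log d'(v)\in I$, then $f(d'(v))\le f_r(d'(v))$. If not, then $f(d'(v))\le2^{-2s}f(d(v))$ by (2). As $s=ra$, the expectation in Definition 2 is at most
$$\big(2^{-(r-4)a}+2\cdot2^{2a-2s}+2^{-2s}\big)\Phi\le2^{-(r-5)a}\Phi=2^{-a_{k+1}}\Phi.$$

Finally, $T_{k+1}=r_k(T_k+R_kD)$. Using (3) and $D\le m^2$, we obtain
$$\frac{T_{k+1}}{a_{k+1}}\le\frac{r_k}{r_k-5}\Big(\frac{T_k}{a_k}+2^{11-k}m\Big).$$
The product $\prod_kr_k/(r_k-5)$ converges, and $T_0/a_0=O(m)$. So $T_k/a_k=O(m)$, uniformly in $k$. □

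PROOF OF THEOREM 5. To *call* a procedure is to run it and then let every active node beep once. If the procedure leaves no edge between active nodes, this last step ends the process. The rule has two parts.

1. For $\mu=1,2,4,\dots,m$, call the procedure of Lemma 7 with $x=0$ and $a=w=6\mu$.
2. For $k=0,1,2,\dots$, call $P_k(0)$ a total of $6w_k/a_k$ times. (This number is an integer.)

This rule has delay $D$ and uses no information about the graph.

Take $f(d)=d^4$. Initially $\Phi_f\le n^5\le2^{5\ell}$, and $\Phi_f\ge1$ whenever an edge remains. A procedure with gain $a$ on an interval containing $[0,\ell]$ multiplies $\mathbb E\Phi_f$ by at most $2^{-a}$. Once such calls of total gain at least $6\ell$ have been completed, Markov's inequality shows that the process has terminated with probability at least $1-2^{-\ell}$.

If $\ell\le m$, the first call in part 1 with $\mu\ge\ell$ is enough. It ends within $O(\ell^2)$ steps. This is the required bound, since $\ell\le m<2\sqrt D$.

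If $\ell>m$, let $k$ be least with $w_k\ge\ell$. The first $\lceil6\ell/a_k\rceil$ calls of $P_k(0)$ are enough. By Lemma 8, they end within
$$O\Big(m^2+m\sum_{i<k}w_i+m(\ell+a_k)\Big)$$
steps. By (3), we have $\sum_{i<k}w_i<2\ell$, and $a_k\le w_{k-1}<\ell$ if $k\ge1$. Also $a_0=2^{11}m=O(\ell)$. So the total is $O(m\ell)=O(\ell\sqrt D)$, as required. □

COROLLARY 9. *The rule of Theorem 5 has expected running time $O(\log n\cdot\min\{\sqrt D,\log n\})$ on every graph with $n\ge2$ nodes.*

PROOF. Let $M=C\log n\cdot\min\{\sqrt D,\log n\}$. Taking $\ell=i\log n$ in Theorem 5 shows that the running time exceeds $i^2M$ with probability at most $n^{-i}$. Its expectation is therefore at most $M\big(1+\sum_{i\ge1}(i+1)^22^{-i}\big)=O(M)$. □

Corollaries 4 and 9 together prove Theorem 1.

## 5. THE NUMBER OF UPDATES

Feedback can also be limited by restricting how often nodes may change their plans. A preset sequence of probabilities needs only one batch, whereas the rule of [15] starts a new batch at every step. Our bounds determine the trade-off between these extremes, even when the batches may have unequal lengths.

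THEOREM 10. *Let $1\le B\le\log n$. Consider batched rules with $B$ batches, of lengths fixed in advance, that terminate with probability at least $1/2$ on every graph with $n$ nodes. The least possible total length of the batches is $\Theta((\log^2n)/B)$. The same holds with $1-1/n$ in place of $1/2$.*

PROOF. Suppose that the total length is $T\ge B$, and put $D=\lceil T/B\rceil$. Subdivide the batches into at most $2B$ batches of length at most $D$. The rule is still a batched rule for this finer division. For large $n$, Theorem 2 gives $2B\lceil\sqrt D\rceil>c\log n$, and hence $BT=\Omega(\log^2n)$.

Conversely, take $D=\lceil C(\log n)/B\rceil^2$, and apply Theorem 5 with $\ell=\log n$. With probability at least $1-1/n$, the rule terminates within $C\sqrt D\log n\le BD$ steps. So $B$ batches of length $D$ suffice, and $BD=O((\log^2n)/B)$. □

The lower bound in this proof holds for every $B$, and also for assisted rules. A running time of $O(\log n)$ therefore requires an opportunity to adapt at a constant fraction of all steps.

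## 6. CONCLUSION

We have determined, up to constant factors, the cost of delayed adaptation in the beeping scheme for MIS selection. The bounds $\Theta(\log n)$ with feedback and $\Theta(\log^2n)$ without it are the two ends of a single curve, $\Theta(\sqrt D\log n)$ for $1\le D\le\log^2n$. Logarithmic time needs feedback that acts within a bounded number of steps. For longer delays, simply slowing the feedback rule down gives a bound that is a factor of $\sqrt D$ too large.

Our algorithm is much more elaborate than the rule of Scott, Jeavons and Xu. Its constants are large, and we have not shown that it shares their bound of $O(1)$ expected beeps per node. The informal argument in Section 2 suggests a simpler candidate, in which each node changes its probability by a factor of $2^{1/\sqrt D}$ according to what it heard $D$ steps earlier. We do not know whether that rule achieves $O(\sqrt D\log n)$ for $D\le\log^2 n$ on all graphs.

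## REFERENCES

[1] Y. Afek, N. Alon, Z. Bar-Joseph, A. Cornejo, B. Haeupler and F. Kuhn. Beeping a maximal independent set. *Distributed Computing* 26, 2013. arXiv:1206.0150.

[2] Y. Afek, N. Alon, O. Barad, E. Hornstein, N. Barkai and Z. Bar-Joseph. A biological solution to a fundamental distributed computing problem. *Science* 331, 2011.

[3] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7, 1986.

[4] N. Alon, A. Bar-Noy, N. Linial and D. Peleg. A lower bound for radio broadcast. *Journal of Computer and System Sciences* 43, 1991.

[5] A. Casteigts, Y. Métivier, J. M. Robson and A. Zemmari. Design patterns in beeping algorithms: examples, emulation, and analysis. arXiv:1607.02951.

[6] M. Ghaffari. An improved distributed algorithm for maximal independent set. In *SODA*, 2016.

[7] M. Ghaffari. Distributed MIS via all-to-all communication. In *PODC*, 2017.

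[8] G. Giakkoupis, V. Turau and I. Ziccardi. Self-stabilizing MIS computation in the beeping model. arXiv:2405.04266.

[9] D. S. Glass, X. Jin and I. H. Riedel-Kruse. Signaling delays preclude defects in lateral inhibition patterning. *Physical Review Letters* 116, 128102, 2016.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

[11] P. Jeavons, A. Scott and L. Xu. Feedback from nature: simple randomised distributed algorithms for maximal independent set selection and greedy colouring. *Distributed Computing* 29, 2016. arXiv:1601.04306.

[12] E. Kushilevitz and Y. Mansour. An $\Omega(D\log(N/D))$ lower bound for broadcast in radio networks. *SIAM Journal on Computing* 27, 1998.

[13] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing* 15, 1986.

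[14] C. Newport. Radio network lower bounds made easy. In *DISC*, 2014. arXiv:1405.7300.

[15] A. Scott, P. Jeavons and L. Xu. Feedback from nature: an optimal distributed algorithm for maximal independent set selection. In *PODC*, 2013. arXiv:1211.0235.
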